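\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tw}{\mathrm{w}}

\title{On the Computational Complexity of Regularized Volterra Series Identification of Wiener-Hammerstein Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Mu and Chen designed a kernel for the Volterra maps of Wiener-Hammerstein systems. With $N$ samples, its empirical Bayes cost and predictor take $O(N^3)$ operations, and linear time is available for the Wiener special case with separable inputs. We remove both restrictions when the kernels of the linear blocks decay exponentially and a certified error is allowed. For every bounded input, fixed decay rates, bounded outputs and hyper-parameters, a noise variance bounded below, and polynomial order $o(\log^2N)$, one pass of $N^{1+o(1)}$ operations makes each later evaluation cost $N^{o(1)}$, at any fixed inverse polynomial accuracy. For diagonal correlated kernels and uniform or Gaussian white inputs, we determine the numerical rank of the output kernel matrix with sharp constants in two ranges of the order, and our compression attains it. Under the strong exponential time hypothesis, we show that for decay rate $\alpha$ and error $e^{-b}$, with $b$ at least a large multiple of $\log N$, the almost linear range ends at $b/\alpha\asymp\log^2N$. For separable inputs, we give an exact algorithm for the full Wiener-Hammerstein kernel and replace the earlier separability rank by the best possible one.
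\end{abstract}

\noindent\textbf{Keywords:} Wiener-Hammerstein systems, Volterra series, kernel-based regularization, empirical Bayes, numerical rank, computational complexity.

\section{Introduction}

A Volterra series of order $M$ and memory $n$ has about $n^M$ coefficients. Kernel-based regularization makes their estimation feasible by imposing smoothness and decay \cite{BMLS17,LCP21}. The hyper-parameters of the kernel are usually tuned by empirical Bayes (EB). Each trial value then calls for a linear solve and a determinant of size $N$, the number of samples.

Xu, Mu and Chen \cite{XMC25} built the structure of a Wiener-Hammerstein (WH) system into the kernel, including the correlation between Volterra maps of different orders. They proved that the EB cost and the predictor can be computed in $O(N^3)$ operations, as for the kernel of \cite{LCP21}. They lowered this to $O(N\gamma^2)$, for an explicit rank $\gamma$ and a semiseparable kernel, under two restrictions: the second linear block is absent, and the input is separable. The second restriction makes the input satisfy a linear recurrence, so it excludes white noise.

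In this paper, we improve these two complexity theorems as follows.
\begin{itemize}
\item For every bounded input and the full WH kernel with exponentially decaying blocks, we give a deterministic algorithm that reads the data once and then evaluates the EB cost and the predictor with a certified error. For fixed decay rates, polynomially bounded signal-to-noise ratios and error $N^{-O(1)}$, the pass costs $N^{1+o(1)}$ and an evaluation costs $N^{o(1)}$, for all $n\le N$ and $M=N^{o(1)}$ (Theorem \ref{thm:main} and Corollary \ref{cor:main}).
\item For diagonal correlated (DC) kernels and uniform or Gaussian white inputs, the rank used by this algorithm at constant spectral accuracy is optimal. It is optimal up to a factor $1+o(1)$ for fixed $M$, and in the exponent for a range of growing $M$ (Theorem \ref{thm:rank}).
\item With decay rate $\alpha$ and error $e^{-b}$, the algorithm stays almost linear while $b/\alpha=o(\log^2N)$. Under the strong exponential time hypothesis (SETH), almost quadratic time is necessary once $b/\log N$ and $b/(\alpha\log^2N)$ are large (Theorem \ref{thm:hard}).
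\item For separable inputs, the computation is exact and needs no decay. We allow the second linear block and replace $\gamma$ by a number that equals the rank for nondegenerate kernels (Theorem \ref{thm:exact}).
\end{itemize}

Several streams of work are related. \emph{One stream} concerns linear systems. Reducing the data once before the EB search is the approach of \cite{CL13}. Separable and periodic inputs are exploited in \cite{CA21,SXAC23}, and recent work uses Krylov subspaces \cite{MACK26} and sequentially semiseparable matrices \cite{PCCKA26}. \emph{A second stream} uses other low-rank structures. Tensor network methods \cite{KB25,B26} constrain the Volterra maps and so compute a different estimator. Nystr\"om methods \cite{MM17} need a bound on the effective dimension, and their approximation is built for one kernel at a time. Sharp bounds on that dimension for kernels in a fixed number of variables are given in \cite{JAT26}; here the number of variables grows. \emph{A third stream} supplies our tools. Truncation by weighted degree, controlled by complex analysis, is standard for analytic functions of many variables \cite{CDS11,GO16}. Our lower bound follows the reductions from orthogonal vectors to kernel problems in \cite{BIS17,ACSS20}, and a threshold of a similar kind for Gaussian kernel sums appears in \cite{AA22}. We know of no earlier improvement of the bounds of \cite{XMC25} for their kernel, apart from generic fast linear algebra.

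Section 2 gives the preliminaries and the problem. Section 3 compresses the kernel, and Section 4 treats the computation. Section 5 compares ranks on examples, and Section 6 concludes. The proofs are in Appendix A.

\section{Preliminary and Problem Statement}

Let $u:\mathbb Z\to\R$ be the input, including any chosen initial values, and let $Y=[y(1),\ldots,y(N)]^T$ be the measured output. For a memory length $n\le N$, put $\bm u_t=[u(t),\ldots,u(t-n+1)]^T$. Lags and the unit vectors $e_\tau$ are indexed from $0$. Logarithms are natural. Unless bit operations are specified, we count arithmetic operations, and an input sample or a kernel value has unit cost.

\subsection{The kernel-based regularization method}

Given an output kernel $\cQ(t,s)$ and a noise variance $\sigma^2>0$, let $Q=[\cQ(t,s)]_{t,s=1}^N$ and $\Sigma=Q+\sigma^2I$. The EB cost and the predictor are
\begin{equation}\label{eq:J}
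J=Y^T\Sigma^{-1}Y+\log\det\Sigma,\qquad
\hat y(t)=[\cQ(t,1),\ldots,\cQ(t,N)]\,\Sigma^{-1}Y .
\end{equation}
Suppose that $\cQ(t,s)=z(t)^TPz(s)$ with $z(t)\in\R^d$ and $P\succeq0$. Let $Z$ have the rows $z(1)^T,\ldots,z(N)^T$, and put $G=Z^TZ$. The matrix inversion and determinant lemmas give
\begin{equation}\label{eq:small}
\begin{gathered}
v=P(\sigma^2I+GP)^{-1}Z^TY,\qquad \hat y(t)=z(t)^Tv,\\
J=\sigma^{-2}(Y^TY-Y^TZv)+N\log\sigma^2+\log\det(I+\sigma^{-2}GP).
\end{gathered}
\end{equation}
If $z$ does not depend on the hyper-parameters, then $G$, $Z^TY$ and $Y^TY$ are computed once, in $O(Nd^2)$ operations. After that, \eqref{eq:small} costs $O(d^3)$ for each $P$ and $\sigma$.

\subsection{The Wiener-Hammerstein kernel}

The kernel of \cite{XMC25} is specified by coefficients $a_1,\ldots,a_M$, a vector $\zeta\in\R^n$, and kernels $\kappa_1,\kappa_2$ for the two linear blocks, with $n\times n$ matrices $K_1,K_2$. Throughout, we assume the condition of \cite[Theorem 3.1]{XMC25}, namely $K_1\succeq\zeta\zeta^T$, and $K_2\succeq0$. Put $X(t,s)=\bm u_t^TK_1\bm u_s$ and $\psi(t)=\zeta^T\bm u_t$. The output kernel, in the form derived in the proof of \cite[Theorem 4.1]{XMC25}, is\footnote{A constant Volterra map $h_0$, treated as a hyper-parameter, replaces $Y$ by $Y-h_0\bm1$. It suffices to store $Z^T\bm1$ and $\bm1^TY$ as well.}
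\begin{align}
\cQ^{\tw}(t,s)&=\sum_{p,q=1}^Ma_pa_q\,X(t,s)^{\min(p,q)}\,\psi(t)^{(p-q)_+}\,\psi(s)^{(q-p)_+},\label{eq:Qw}\\
\cQ(t,s)&=\sum_{\xi,\xi'=0}^{n-1}\kappa_2(\xi,\xi')\,\cQ^{\tw}(t-\xi,s-\xi').\label{eq:Q}
\end{align}
The \emph{Wiener case} is $K_2=e_0e_0^T$. The standard choice for a block is the DC kernel
\begin{equation}\label{eq:DC}
\kappa_i(\tau,\tau')=c_i^2e^{-\alpha_i(\tau+\tau')}e^{-\beta_i|\tau-\tau'|},\qquad \alpha_i>0,\quad\beta_i\ge0 .
\end{equation}
The input is \emph{separable} if there are functions $\pi_i,\rho_i$ with
\begin{equation}\label{eq:sep}
u(t-\tau)=\sum_{i=1}^r\pi_i(t)\rho_i(\tau)\quad\text{for all integers }t\ge1,\ \tau\ge0 .
\end{equation}

\subsection{Problem statement}

Theorem 4.1 of \cite{XMC25} computes \eqref{eq:J} in $O(N^3)$ operations. In the Wiener case and under \eqref{eq:sep}, Theorem 4.2 of \cite{XMC25} factors $Q$ with inner dimension
\begin{equation}\label{eq:gamma}
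\gamma=\binom{r+M-1}{M}+2\sum_{m=1}^{M-1}\binom{r+m-1}{m}.
\end{equation}
It obtains the cost $O(N\gamma^2+n^2r)$, or $O(N\gamma^2)$ for semiseparable $\kappa_1$. These costs recur at every step of the EB search. We ask when almost linear time is possible without the two restrictions, and how small the rank can be made.

\section{Kernel Compression}

For a multiset $\mu$ of lags, let $|\mu|$ be its size, let $\|\mu\|_1$ be the sum of its elements, and put $u^\mu(t)=\prod_{\tau\in\mu}u(t-\tau)$. The multiset $\xi+\mu$ is obtained by adding $\xi$ to every element. Choose rates $\delta_1,\delta_2>0$ and a level $L\ge0$. Let $\cI$ be the set of pairs $(\xi,\mu)$, with $\xi$ and all elements of $\mu$ in $\{0,\ldots,n-1\}$, such that
\begin{equation}\label{eq:I}
1\le|\mu|\le M,\qquad \delta_2\xi+\delta_1\|\mu\|_1\le L .
\end{equation}
The \emph{dictionary} is $\cD=\{\xi+\mu:(\xi,\mu)\in\cI\}$. Put $d=|\cD|$ and $\ell=1+L/\min(\delta_1,\delta_2)$. The common delay $\xi$ is charged only once in \eqref{eq:I}, because it arises after the nonlinearity.

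Let $U$ be a bound on $|u|$, and define
\begin{equation}\label{eq:A}
\begin{gathered}
B_1=\max\{(w^*K_1w)^{1/2}:w\in\mathbb C^n,\ |w_\tau|\le e^{\delta_1\tau}\},\qquad
B_2=\sum_{\xi=0}^{n-1}e^{\delta_2\xi}\kappa_2(\xi,\xi)^{1/2},\\
A=\frac{B_2}{\sqrt{1-e^{-2\delta_1}}}\sum_{m=1}^M|a_m|(UB_1)^m .
\end{gathered}
\end{equation}
The ratio $A/\sigma$ is a weighted bound on the prior signal-to-noise ratio. If $\kappa_i(\tau,\tau)\le c_i^2e^{-2\alpha_i\tau}$, as for \eqref{eq:DC}, and $\delta_i<\alpha_i$, then $B_i\le|c_i|/(1-e^{\delta_i-\alpha_i})$ for all $n$.

Take independent Gaussian vectors $g_0\sim\mathcal N(0,K_2)$ and $g_1,\ldots,g_M\sim\mathcal N(\zeta,K_1-\zeta\zeta^T)$. For $|\mu|=m$, let $\Gamma_\mu$ be the sum of $g_1(\tau_1)\cdots g_m(\tau_m)$ over the distinct orderings $(\tau_1,\ldots,\tau_m)$ of $\mu$. Define
\begin{equation}\label{eq:f}
f(t)=\sum_{\xi=0}^{n-1}g_0(\xi)\sum_{m=1}^Ma_m\prod_{i=1}^mg_i^T\bm u_{t-\xi},\qquad
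\tilde f(t)=\sum_{(\xi,\mu)\in\cI}a_{|\mu|}\,g_0(\xi)\,\Gamma_\mu\,u^{\xi+\mu}(t).
\end{equation}
The \emph{compressed kernel} is $\tilde\cQ(t,s)=\E\tilde f(t)\tilde f(s)$. Its matrix $\tilde Q$ is positive semidefinite and has rank at most $d$. The random vectors serve only the analysis; the algorithm does not sample them.

\begin{Proposition}\label{prop:trunc}
We have $\cQ(t,s)=\E f(t)f(s)$. If the input samples in $f(t)$ are bounded by $U$, then
\begin{equation}\label{eq:trunc}
\|f(t)\|_{L^2}\le A,\qquad \|f(t)-\tilde f(t)\|_{L^2}\le Ae^{-L}.
\end{equation}
Moreover,
\begin{equation}\label{eq:d}
M\le d\le M\min\Big\{\ell^M,\ \ell\exp\Big(\pi\sqrt{2L/(3\delta_1)}\Big)\Big\}.
\end{equation}
\end{Proposition}

\begin{Remark}
Simply cutting the memory to $k\asymp\log N$ lags leaves $\binom{k+M}{M}-1$ monomials. This is already polylogarithmic for fixed $M$, but it is a power of $N$ for $M\asymp\log N$ and superpolynomial beyond. In the second bound of \eqref{eq:d}, the order enters only linearly.
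\end{Remark}

The next theorem shows that the dictionary has the right size.

\begin{Theorem}\label{thm:rank}
Let $\kappa_1,\kappa_2$ be DC kernels with fixed $c_i\ne0$ and $\alpha_i,\beta_i>0$, and fix $\sigma>0$ and $\nu\ge0$. Let the input be i.i.d., either uniform on $[-1,1]$ or standard Gaussian. Suppose that the deterministic quantities $n,M,\zeta,a_m$ satisfy, as $N\to\infty$,
\[
n/\log N\to\infty,\quad M=o(\log N/\log\log N),\quad \max_m|a_m|\le N^{o(1)},\quad |a_M|\ge N^{-o(1)}.
\]
Let $R$ be the number of eigenvalues of $Q$ above $\sigma^2N^{-\nu}$, and put $L_0=\frac{1+\nu}2\log N$. The following hold in probability.
\begin{itemize}
\item[1)] If $M$ is fixed, then
\[
R=(1+o(1))\,\frac{L_0^M}{M!\,(M-1)!\,\alpha_1^{M-1}\min(\alpha_2,M\alpha_1)} .
\]
\item[2)] If $M/\sqrt{\log N}\to\infty$, then $\log R=(1+o(1))\,\pi\sqrt{2L_0/(3\alpha_1)}$.
\end{itemize}
The dictionary size $d$ has the same asymptotics when $\delta_i\to\alpha_i$ and $L/L_0\to1$.
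\end{Theorem}

\section{Computational Aspects}

\subsection{Arbitrary bounded inputs}

Let $\tilde\Sigma$, $\tilde J$ and $\tilde y$ be the quantities of \eqref{eq:J} for the compressed kernel.

\begin{Theorem}\label{thm:main}
Consider the kernel \eqref{eq:Q} and any input with $|u|\le U$. After one pass over the data, which costs $O(Nd^2)$ and does not depend on the hyper-parameters, $\tilde J$ can be computed in
\[
O\big(d^3+(M^2+\ell^2)d^2\big)
\]
operations for each value of the hyper-parameters. Each prediction $\tilde y(t)$ costs a further $O(d)$. If $0<\epsilon\le1/2$ and
\begin{equation}\label{eq:level}
3\sqrt N\,Ae^{-L}\le\epsilon\sigma,
\end{equation}
then $(1-\epsilon)\Sigma\preceq\tilde\Sigma\preceq(1+\epsilon)\Sigma$, and for all $t$,
\[
|\tilde J-J|\le2\epsilon\,(N+Y^T\Sigma^{-1}Y),\qquad
|\tilde y(t)-\hat y(t)|\le\epsilon\,(1+A/\sigma)\,\|Y\|_2 .
\]
\end{Theorem}

\begin{Corollary}\label{cor:main}
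Let $b\ge\log N$ and $\|Y\|_2/\sigma\le e^b$. For all hyper-parameters with $A/\sigma\le e^b$, the numbers $J$ and $\hat y(t)/\sigma$ can be computed with additive error at most $e^{-b}$ at the following costs.
\begin{center}
\begin{tabular}{llll}
\hline
&Assumptions&One pass&Each evaluation\\\hline
1)&$\delta_1,\delta_2,M$ fixed, $b=O(\log N)$&$O(N\log^{2M}N)$&$O(\log^{3M+1}N)$\\
2)&$\delta_1,\delta_2$ fixed, $b=O(\log N)$&$NM^2e^{O(\sqrt{\log N})}$&$M^4e^{O(\sqrt{\log N})}$\\
3)&$\delta_1\le1$, $M+1/\delta_2=N^{o(1)}$, $b/\delta_1=o(\log^2N)$&$N^{1+o(1)}$&$N^{o(1)}$\\\hline
\end{tabular}
\end{center}
If the data, $K_i$, $\zeta$, $a_m$ and $\sigma$ consist of dyadic rationals with $N^{o(1)}$ bits, then 3) also holds for bit operations.
\end{Corollary}

\begin{Remark}
Take DC kernels with $\alpha_i\ge2\delta_i$ for fixed $\delta_i\le1$, and let $U$, $c_i$, $a_m$, $y(t)$ and $1/\sigma$ be bounded. Then $A/\sigma=e^{O(M)}$, so 3) covers all $M=o(\log^2N)$, and one pass serves the whole EB search over this set. If the $a_m$ are the coefficients of a fixed entire function, then $A$ is bounded uniformly in $M$.
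\end{Remark}

\begin{Remark}
Suppose that $\hat Q\succeq0$ and $\hat Q+\sigma^2I\succeq\Sigma/2$. Then $v^TQv\le\sigma^2\|v\|_2^2$ on $\ker\hat Q$, so $\operatorname{rank}\hat Q\ge R$, where $R$ is as in Theorem \ref{thm:rank} with $\nu=0$. In the setting of that theorem, \eqref{eq:level} with $\epsilon=1/2$ can be met with $\delta_i\to\alpha_i$ and $L/L_0\to1$ slowly (Step 1 of its proof). Hence our rank is optimal up to a factor $1+o(1)$ in case 1), and in the exponent in case 2). This holds even against approximations that depend on the data and the hyper-parameters.
\end{Remark}

\subsection{The limit of almost linear time}

We use the following consequence of SETH \cite{W05,IPZ01}. For every $\omega>0$ there is a $c$ such that no algorithm decides in time $O(N_0^{2-\omega})$ whether two lists of $N_0$ vectors in $\{0,1\}^{\lceil c\log N_0\rceil}$ contain an orthogonal pair, one from each list.

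\begin{Theorem}\label{thm:hard}
Assume SETH. For every $\omega\in(0,1)$ there is a constant $C$ with the following property. Let $j=j(N)=o(\log N)$ be a positive integer computable in time $O(N)$, and define $\alpha$ by $e^{-\alpha}=1-2^{-j}$. No algorithm computes $J$ with additive error
\[
\exp\big(-C(\log N+\alpha\log^2N)\big)
\]
in $O(N^{2-\omega})$ bit operations. This holds even in the Wiener case with a DC kernel $\kappa_1$ of decay rate $\alpha$, with $\zeta=0$, $\sigma=1$, $|u|,|y|\le1$, $M\le C\log N$, with $A\le1$ for $\delta_1=\delta_2=\alpha/2$, and with dyadic data of $N^{o(1)}$ bits.
\end{Theorem}

Thus, on this class and for $b\ge2C\log N$, the error $e^{-b}$ is reached in time $N^{1+o(1)}$ if $b/\alpha=o(\log^2N)$. Under SETH, it cannot be reached in time $O(N^{2-\omega})$ if $b/\alpha\ge2C\log^2N$. For a fixed decay rate, the threshold lies at about $\log^2N$ digits. For a sufficiently small inverse polynomial error, it lies at a time constant $1/\alpha$ of order $\log N$.

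\subsection{A special case: exact computation for separable inputs}

Let $W$ be the span of all time shifts of $u$. Let $V$ be the span of all pointwise products of between $1$ and $M$ elements of $W$. Put
\[
d_*=\dim V,\qquad \bar d=\binom{r+M}{M}-1=\sum_{m=1}^M\binom{r+m-1}{m}.
\]
By \eqref{eq:gamma}, $\bar d<\gamma$ whenever $M\ge2$. A symmetric kernel is extended-$p$ semiseparable if it is a sum of $p$ products of a function of $\tau$ and a function of $\tau'$ on $\tau\ge\tau'$. Its matrix can then be applied to a vector in $O(np)$ operations by cumulative sums \cite{CA21}. The DC kernel has $p=1$.

\begin{Theorem}\label{thm:exact}
Let $u\ne0$ satisfy \eqref{eq:sep}. For every kernel \eqref{eq:Q}, we have $\operatorname{rank}Q\le d_*\le\bar d$. If $d_*\le N$, then the following also hold.
\begin{itemize}
\item[1)] After $O((N+\bar d)d_*^2)$ operations that do not depend on the hyper-parameters, $J$ and $\hat y(N),\ldots,\hat y(N-d_*+1)$ can be computed exactly in
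\[
O\big(d_*^2(d_*+M)+n^2d_*\big)
\]
operations. Extending the predictions by one time step, in either direction, costs $O(d_*)$. For extended-$p$ semiseparable $\kappa_1,\kappa_2$, the term $n^2d_*$ becomes $nd_*(d_*+p)$. In the Wiener case it can be replaced by $n^2r$, or by $nr(r+p)$ for semiseparable $\kappa_1$.
\item[2)] Suppose that $n>r$, all $a_m\neq0$, the range of $K_2$ contains $e_0$, and the range of $K_1-\zeta\zeta^T$ contains $e_1,\ldots,e_r$. Then $\operatorname{rank}Q=d_*$.
\end{itemize}
For every $r$ and $M$, some input satisfying \eqref{eq:sep} has $d_*=\bar d$.
\end{Theorem}

\begin{Remark}
For fixed $p$, all costs in 1) for semiseparable kernels are $O(N\gamma^2)$. So the bound of \cite[Theorem 4.2]{XMC25} holds for the full WH kernel, and the part that depends on $N$ is paid once. The rank bound $\bar d$ is noted in \cite{XMC25} for the Wiener case without off-diagonal blocks. Theorem \ref{thm:exact} shows that it survives both the off-diagonal blocks and the second linear block.
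\end{Remark}

\section{Numerical Examples}

The dimension $d_*$ can be far below $\bar d$. A multisine with the harmonics $1,\ldots,r/2$ of one base frequency satisfies \eqref{eq:sep}. Its space $V$ consists of trigonometric polynomials of degree at most $Mr/2$, so $d_*\le Mr+1$. The table below evaluates the three formulas; no simulation is involved.
\begin{center}
\begin{tabular}{lrrrr}
\hline
$(M,r)$&$(3,2)$&$(3,4)$&$(5,4)$&$(3,200)$\\\hline
$\gamma$ of \cite{XMC25}, Wiener case&14&48&194&1\,394\,000\\
$\bar d$, WH kernel, any separable input&9&34&125&1\,373\,700\\
$Mr+1$, WH kernel, harmonic multisine&7&13&21&601\\\hline
\end{tabular}
\end{center}

\section{Conclusion}

For the WH kernel of \cite{XMC25} with exponentially decaying blocks, high-accuracy EB evaluation takes almost linear time for every bounded input, within the range of Corollary \ref{cor:main}. Under SETH, the condition $b/\alpha=o(\log^2N)$ has the right order. For separable inputs, the computation is exact with the best possible rank. These are operation counts. With slow decay and moderate $N$, the dictionary can be larger than $N$, and we have not studied floating point stability. Beyond the threshold, a gap remains between almost quadratic time and dense linear algebra.

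\appendix
\section{Appendix}

Let $F,\tilde F:L^2\to\R^N$ be defined by $(Fv)_t=\E[f(t)v]$ and $(\tilde Fv)_t=\E[\tilde f(t)v]$. Proposition \ref{prop:trunc} gives
\begin{equation}\label{eq:F}
Q=FF^*,\qquad \tilde Q=\tilde F\tilde F^*,\qquad \|F-\tilde F\|\le\sqrt N\,Ae^{-L}.
\end{equation}
We also use that, for $0<q<1$, the Toeplitz matrix $[q^{|\tau-\tau'|}]$ has its spectrum in $[\frac{1-q}{1+q},\frac{1+q}{1-q}]$. This interval is the range of its symbol, the Poisson kernel.

\subsection{Proof of Proposition \ref{prop:trunc}}

Consider the expectation of $\prod_{i\le p}g_i^T\bm u_t\prod_{i\le q}g_i^T\bm u_s$. By independence, each $i\le\min(p,q)$ contributes $X(t,s)$, and each remaining $i$ contributes $\psi(t)$ or $\psi(s)$. This gives \eqref{eq:Qw}. Averaging over $g_0$ gives \eqref{eq:Q}.

For complex $z$, define $\varphi_k(t)$ by
\[
\sum_{m=1}^Ma_m\prod_{i=1}^m\Big(\sum_{\tau=0}^{n-1}g_i(\tau)z^\tau u(t-\tau)\Big)=\sum_{k\ge0}\varphi_k(t)z^k .
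\]
Thus $\varphi_k(t)=\sum_{\|\mu\|_1=k}a_{|\mu|}\Gamma_\mu u^\mu(t)$. On the circle $|z|=e^{\delta_1}$, each inner sum has $L^2$ norm at most $UB_1$. By independence and the triangle inequality, the left side has norm at most $A_1=\sum_m|a_m|(UB_1)^m$. Parseval's identity on this circle gives $\sum_ke^{2\delta_1k}\|\varphi_k(t)\|_{L^2}^2\le A_1^2$. By the Cauchy--Schwarz inequality, for every real $x$,
\begin{equation}\label{eq:tail}
\sum_{k\ge0,\ \delta_1k\ge x}\|\varphi_k(t)\|_{L^2}\le\frac{A_1e^{-x}}{\sqrt{1-e^{-2\delta_1}}}.
\end{equation}
Now
\[
f(t)-\tilde f(t)=\sum_\xi g_0(\xi)\sum_{\delta_1k>L-\delta_2\xi}\varphi_k(t-\xi),
\]
and $g_0$ is independent of the $\varphi_k$. Applying \eqref{eq:tail} with $x=L-\delta_2\xi$ and summing over $\xi$ gives the second bound in \eqref{eq:trunc}. Taking $x=0$ gives the first.

The dictionary contains the $M$ multisets that consist of zeros, so $d\ge M$. All its lags are at most $\ell-1$, so $d\le M\ell^M$. Finally, a pair in $\cI$ is determined by $\xi$, by $|\mu|$, and by the positive elements of $\mu$. The latter form a partition of an integer at most $k=L/\delta_1$. For every $s>0$, the number of such partitions is at most
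\begin{equation}\label{eq:part}
e^{sk}\prod_{i\ge1}(1-e^{-si})^{-1}\le\exp\Big(sk-\frac1s\int_0^\infty\log(1-e^{-x})\,dx\Big)=\exp\Big(sk+\frac{\pi^2}{6s}\Big).
\end{equation}
The infimum over $s$ is $\exp(\pi\sqrt{2k/3})$, which proves \eqref{eq:d}. \qed

\subsection{Proof of Theorem \ref{thm:rank}}

Write $\cD_\alpha(x)$ for the dictionary with rates $\alpha_1,\alpha_2$ and level $x$. For $x=O(\log N)$, the constraint that lags be below $n$ is eventually inactive. Fix $\eta\in(0,1)$, and take $\delta_i=(1-\eta)\alpha_i$ and $L=(1+\eta)L_0$. Then $\cD=\cD_\alpha(\frac{1+\eta}{1-\eta}L_0)$, and $d=N^{o(1)}$ by \eqref{eq:d}. Let $\mathcal T$ consist of the elements of $\cD_\alpha((1-\eta)L_0)$ of size $M$. We show that $|\mathcal T|\le R\le d$ with probability tending to one, and then count.

\emph{Step 1: the upper bound.}
At most $3N$ input samples enter $Q$. With probability tending to one, they are bounded by $U=2\sqrt{\log N}$. The assumptions then give $A\le N^{o(1)}$, and \eqref{eq:F} gives
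\begin{equation}\label{eq:close}
\|F-\tilde F\|\le N^{-\nu/2-\eta(1+\nu)/2+o(1)}=o(N^{-\nu/2}).
\end{equation}
Since $\tilde F$ has rank at most $d$, Weyl's inequality for singular values yields $R\le d$.

\emph{Step 2: the coefficients of top degree.}
Collect equal monomials to write $\tilde f(t)=\sum_{\lambda\in\cD}\theta_\lambda u^\lambda(t)$. The variables $g_0(\xi)g_1(\tau_1)\cdots g_M(\tau_M)$, indexed by ordered tuples, have the second moment matrix
\[
K_2\otimes K_1^{\otimes M}\succeq c^{M+1}\operatorname{diag}\big(e^{-2\alpha_2\xi-2\alpha_1\sum_i\tau_i}\big),\qquad c=\min_ic_i^2\tanh(\beta_i/2)>0 .
\]
For $\lambda\in\mathcal T$, the coefficient $\theta_\lambda$ is $a_M$ times a sum of these variables. Different $\lambda$ use disjoint sets of tuples, and each set contains a tuple with $\alpha_2\xi+\alpha_1\sum_i\tau_i\le(1-\eta)L_0$. Hence
\begin{equation}\label{eq:top}
[\E\theta_\lambda\theta_{\lambda'}]_{\lambda,\lambda'\in\mathcal T}\succeq a_M^2c^{M+1}e^{-2(1-\eta)L_0}I .
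\end{equation}

\emph{Step 3: the lower bound.}
Let $p_k$ be the orthonormal polynomials of the input law. Their leading coefficients are $\sqrt{2k+1}\binom{2k}{k}2^{-k}$ (Legendre) or $(k!)^{-1/2}$ (Hermite), and so are at most $4^k$. Their fourth moments are at most $9^k$. This follows from $p_k^2\le2k+1$ on $[-1,1]$ in the first case, and from the hypercontractive bound $\|p_k\|_4\le3^{k/2}\|p_k\|_2$ \cite[Chapter 5]{J97} in the second.

Put $p_\lambda(t)=\prod_\tau p_{m_\tau}(u(t-\tau))$, where $m_\tau$ is the multiplicity of $\tau$ in $\lambda$. Let $\cD'$ consist of all submultisets of elements of $\cD$, including the empty one. Then $|\cD'|\le2^Md=N^{o(1)}$, and $\tilde f(t)=\sum_{\lambda\in\cD'}\vartheta_\lambda p_\lambda(t)$. For $|\lambda|=M$, only $u^\lambda$ contributes to $\vartheta_\lambda$. So $\vartheta_\lambda$ is $\theta_\lambda$ times a constant that is at least $4^{-M}$. By \eqref{eq:top} and interlacing, $S=\E\vartheta\vartheta^T$ has $|\mathcal T|$ eigenvalues that are at least $N^{-(1-\eta)(1+\nu)-o(1)}$.

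Let $Z'=[p_\lambda(t)]_{t\le N,\lambda\in\cD'}$, so that $\tilde Q=Z'SZ'^T$. Over the random input, $p_\lambda(t)p_{\lambda'}(t)$ has mean $1$ if $\lambda=\lambda'$ and $0$ otherwise. Its second moment is at most $9^M$, and its values at times more than $\ell-1$ apart are independent. Therefore
\[
\E_u\|Z'^TZ'/N-I\|_{\mathrm F}^2\le|\cD'|^2\,2\ell\,9^M/N=N^{-1+o(1)} .
\]
With probability tending to one, $Z'^TZ'\succeq(N/2)I$, and then $S^{1/2}Z'^TZ'S^{1/2}\succeq(N/2)S$. So $\tilde Q$ has $|\mathcal T|$ eigenvalues that are at least $N^{-\nu+\eta(1+\nu)-o(1)}$. By \eqref{eq:close} and Weyl's inequality, $R\ge|\mathcal T|$.

\emph{Step 4: counting.}
Let $M$ be fixed. A multiset $\lambda_1\le\cdots\le\lambda_M$ lies in $\cD_\alpha(x)$ if and only if $\alpha_2\xi+\alpha_1\sum_i(\lambda_i-\xi)\le x$ for some integer $0\le\xi\le\lambda_1$. The left side is affine in $\xi$, so the condition is
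\[
\min(\alpha_2,M\alpha_1)\,\lambda_1+\alpha_1\sum_{i=2}^M(\lambda_i-\lambda_1)\le x .
\]
In the coordinates $\lambda_1$ and $\lambda_i-\lambda_1$, this describes a dilated simplex with its last $M-1$ coordinates ordered. The number of lattice points is asymptotic to the volume, which is the expression in 1) with $x$ in place of $L_0$. Smaller multisets contribute $O(x^{M-1})$. Letting $\eta\to0$ proves 1).

For 2), the upper bound follows from \eqref{eq:d}, since $\log(M\ell)=O(\log\log N)$. For the lower bound, let $x\asymp\log N$ and $k=\lfloor x/\alpha_1\rfloor$. Padding with zeros maps the partitions of integers at most $k$ into at most $M$ parts injectively to elements of $\cD_\alpha(x)$ of size $M$. By conjugation, their number equals the number $P_\le$ of partitions of integers at most $k$ with all parts at most $M$. Let $P_>$ count those with all parts above $M$. Splitting a partition by the size of its parts gives $p(k)\le P_\le P_>$, where $p(k)$ is the partition function. As in \eqref{eq:part},
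\[
\log P_>\le sk-\frac1s\int_{sM}^\infty\log(1-e^{-v})\,dv .
\]
Take $s=\eta'/\sqrt k$ with any fixed $\eta'>0$. Then $sM\to\infty$, so the right side is $(\eta'+o(1))\sqrt k$. Hence $\log P_>=o(\sqrt k)$. The formula $\log p(k)\sim\pi\sqrt{2k/3}$ of Hardy and Ramanujan \cite{HR18} now gives $\log P_\le\ge(1-o(1))\pi\sqrt{2k/3}$. Taking $x=(1-\eta)L_0$ and letting $\eta\to0$ proves 2).

If $\delta_i\to\alpha_i$ and $L/L_0\to1$, the dictionary eventually lies between $\cD_\alpha((1-\eta)L_0)$ and $\cD_\alpha((1+\eta)L_0)$ for every $\eta$. The same counts give the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: the algorithm.}
Put $z(t)=[u^\lambda(t)]_{\lambda\in\cD}$. Deleting one lag from an element of $\cD$ gives an element of $\cD$ or the empty multiset, so $z(t)$ costs $O(d)$. By \eqref{eq:f}, $\tilde\cQ(t,s)=z(t)^TPz(s)$, where
\begin{equation}\label{eq:P}
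P_{\lambda\lambda'}=\sum_{\substack{(\xi,\mu)\in\cI\\\xi+\mu=\lambda}}\ \sum_{\substack{(\xi',\mu')\in\cI\\\xi'+\mu'=\lambda'}}a_{|\mu|}a_{|\mu'|}\,\kappa_2(\xi,\xi')\,C(\mu,\mu'),\qquad C(\mu,\mu')=\E\Gamma_\mu\Gamma_{\mu'} .
\end{equation}
The sum over orderings in $\Gamma_\mu$ need not be expanded. With $\Gamma_\emptyset=1$, we have $\Gamma_\mu=\sum_\tau\Gamma_{\mu\setminus\tau}\,g_{|\mu|}(\tau)$. Here $\tau$ runs over the distinct elements of $\mu$, and one copy is removed. By independence, $C(\emptyset,\emptyset)=1$ and
\[
C(\mu,\mu')=\begin{cases}
\sum_\tau\zeta(\tau)\,C(\mu\setminus\tau,\mu'),&|\mu|>|\mu'|,\\[2pt]
\sum_{\tau,\tau'}\kappa_1(\tau,\tau')\,C(\mu\setminus\tau,\mu'\setminus\tau'),&|\mu|=|\mu'|\ge1 .
\end{cases}
\]
The remaining case follows by symmetry. Every nonempty $\mu$ that occurs has $(0,\mu)\in\cI$, so there are at most $d$ of them. The table $C$ therefore costs $O(M^2d^2)$. Since $|\cI|\le\ell d$, formula \eqref{eq:P} costs $O(\ell^2d^2)$. The $O(nd)$ positions of $\mu\setminus\tau$ and $\xi+\mu$ in the dictionary are found once, in $O(M)$ steps each with a prefix tree, which is within $O(Nd^2)$. Now \eqref{eq:small} gives the stated costs.

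\emph{Step 2: the error in the EB cost.}
Put $\Delta=\tilde F-F$. By \eqref{eq:F} and \eqref{eq:level}, $\|\Delta\|\le\epsilon\sigma/3$. For $v\in\R^N$, the number $(v^T\Sigma v)^{1/2}$ is the norm of the pair $(F^*v,\sigma v)$. The triangle inequality gives
\[
\big|(v^T\tilde\Sigma v)^{1/2}-(v^T\Sigma v)^{1/2}\big|\le\frac{\epsilon\sigma}3\|v\|_2\le\frac\epsilon3(v^T\Sigma v)^{1/2}.
\]
Squaring yields $(1-\epsilon)\Sigma\preceq\tilde\Sigma\preceq(1+\epsilon)\Sigma$. As $\epsilon\le1/2$, the quadratic terms of $J$ and $\tilde J$ differ by at most $2\epsilon Y^T\Sigma^{-1}Y$, and the log determinants differ by at most $2\epsilon N$.

\emph{Step 3: the error in the predictor.}
For an operator $H:L^2\to\R^N$, let $T(H)=H^*(HH^*+\sigma^2I)^{-1}$. Then $\|T(H)\|\le1/(2\sigma)$ and $0\preceq T(H)H\preceq I$. The derivative of $T$ at $H$ in the direction $\Delta$ is
\[
(I-T(H)H)\,\Delta^*(HH^*+\sigma^2I)^{-1}-T(H)\,\Delta\,T(H),
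\]
and its norm is at most $5\|\Delta\|/(4\sigma^2)$. Integrating from $F$ to $\tilde F$ gives $\|T(\tilde F)-T(F)\|\le\epsilon/\sigma$. We have $\hat y(t)=\langle f(t),T(F)Y\rangle$ and $\tilde y(t)=\langle\tilde f(t),T(\tilde F)Y\rangle$. By \eqref{eq:trunc} and \eqref{eq:level},
\[
|\tilde y(t)-\hat y(t)|\le\Big(\frac{A\epsilon}\sigma+\frac{Ae^{-L}}{2\sigma}\Big)\|Y\|_2\le\epsilon\,(1+A/\sigma)\,\|Y\|_2 .
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:main}}

Take $\epsilon=e^{-3b}/8$ and $L=5b+4$. Then \eqref{eq:level} holds, and Theorem \ref{thm:main} bounds the errors in $J$ and $\hat y(t)/\sigma$ by $e^{-b}/2$. In the three cases, \eqref{eq:d} gives $d=O(\log^MN)$, $d\le Me^{O(\sqrt{\log N})}$ and $d=N^{o(1)}$. Also $\ell=O(\log N)$ in the first two cases and $\ell=N^{o(1)}$ in the third. The costs follow.

For the bit complexity, each entry of $G$, $Z^TY$, $C$ and $P$ is a sum of at most $N+\ell^2(M!)^2$ products of $O(M)$ given numbers. It is therefore dyadic with $N^{o(1)}$ bits, as are the partial sums. The determinant and the linear system in \eqref{eq:small} can be computed exactly in time polynomial in $d$ and the bit length. The logarithms and the final rounding to accuracy $e^{-b}/2$ take time polynomial in these and in $b$. \qed

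\subsection{Proof of Theorem \ref{thm:hard}}

Take the constant $c$ that SETH provides for the exponent $2-\omega/2$. Consider two lists of $N_0$ vectors in $\{0,1\}^h$, where $h=\lceil c\log N_0\rceil$. Put $N=\lceil N_0^{1+\omega/4}\rceil$.

\emph{Step 1: encode the vectors in the input.}
Let $\varrho=e^{-\alpha}=1-2^{-j}$, $k=\lceil2^j/h\rceil$, $D=kh$ and $n=D+1$. Then $2^j\le D\le2^j+h$, so $n=N^{o(1)}$. Since $\alpha\le2^{1-j}$, we also have $\alpha D\le2+\alpha h$. Use the Wiener case with $\zeta=0$, $\sigma=1$ and the DC kernel
\[
\kappa_1(\tau,\tau')=2^{-j-2}\varrho^{\tau+\tau'}\Omega_{\tau\tau'},\qquad\Omega_{\tau\tau'}=2^{-|\tau-\tau'|}.
\]
As $\|\Omega\|\le3$, the choice $\delta_1=\alpha/2$ gives $B_1^2\le3\cdot2^{-j-2}/(1-\varrho)<1$. Hence $|X(t,s)|\le1$ for every input bounded by $1$.

The vector $\Omega(e_i-e_{i-1}/2)$ vanishes at the indices below $i$ and equals $3/4$ at the index $i$. So the vectors $e_i-e_{i-1}/2$, $1\le i\le D$, are $\Omega$-orthogonal with squared norm $3/4$. For a listed vector $v$, repeat each coordinate $k$ times to obtain $\bar v\in\{0,1\}^D$. Put $w(v)=\sum_{i=1}^D\bar v_i(e_i-e_{i-1}/2)$, whose entries lie in $[-1,1]$.

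Give each of the $2N_0$ listed vectors its own block of $n$ consecutive times in $\{1,\ldots,N\}$, ending at $t_v$. This is possible for large $N_0$. Set $u(t_v-\tau)=\varrho^{D-\tau}w(v)_\tau$ for $0\le\tau\le D$, and $u=0$ elsewhere. Then
\[
X(t_v,t_{v'})=s_0\,\frac{v^Tv'}h,\qquad s_0=\frac3{16}\,2^{-j}D\varrho^{2D}\ge\frac3{16}\,e^{-4-2\alpha h}.
\]
Applying the bound $|X|\le1$ to the encoding of the all-ones vector shows that $s_0\le1$.

\emph{Step 2: recover power sums from the EB cost.}
Let $\eta$ be the largest power of $1/4$ with $\eta\le s_0^h/(8\cdot4^hN^3)$. Then $2\log(1/\eta)\le C(\log N+\alpha\log^2N)$ and $h\le C\log N$ for a constant $C$ that depends only on $c$. For each $m=1,\ldots,h$, take $M=m$, $a_m=\sqrt\eta$, and all other coefficients zero. Then $A\le2^{j/2}\sqrt\eta\le1$, and all the numbers are dyadic with $N^{o(1)}$ bits. Moreover, $Q_{ts}=\eta X(t,s)^m$, so $\|Q\|\le\eta N$.

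Let $Y_1,Y_2$ be the indicator vectors of the times $t_v$ of the two lists. Let $S_m=\sum_{v,v'}(v^Tv'/h)^m$, with $v$ from the first list and $v'$ from the second. We have $Y_1^TY_2=0$ and $(I+Q)^{-1}=I-Q+Q^2(I+Q)^{-1}$. Writing $J(Y)$ for the cost with output $Y$, the log determinants cancel and
\[
J(Y_1+Y_2)-J(Y_1-Y_2)=4Y_1^T(I+Q)^{-1}Y_2=-4\eta s_0^mS_m+E_m,\qquad|E_m|\le4\eta^2N^3 .
\]
Two evaluations of $J$ with error at most $\eta^2$ thus determine $S_m$ up to an error of $2\eta N^3s_0^{-h}\le4^{-h}/4$.

\emph{Step 3: count the orthogonal pairs.}
The polynomial $\prod_{i=1}^h(1-hx/i)=\sum_mq_mx^m$ equals $1$ at $0$ and vanishes at $1/h,2/h,\ldots,1$. Its coefficients satisfy $\sum_m|q_m|=\binom{2h}h\le4^h$. The number of orthogonal pairs is $\sum_{m=0}^hq_mS_m$, with $S_0=N_0^2$. Step 2 gives this integer up to an error of $1/4$, and hence exactly. An algorithm as in the theorem would therefore find it in time
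\[
2h\cdot O(N^{2-\omega})+N^{1+o(1)}=O(N_0^{2-\omega/2}),
\]
because $(1+\omega/4)(2-\omega)<2-\omega/2$. This contradicts the choice of $c$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Step 1: the rank.}
Every finite submatrix of $[u(t-\tau)]_{t,\tau\in\mathbb Z}$ can be moved into the range $t\ge1$, $\tau\ge0$ by adding the same integer to $t$ and $\tau$. So \eqref{eq:sep} gives $r_*:=\dim W\le r$. The monomials of degrees $1,\ldots,M$ in a basis of $W$ span $V$, so $r_*\le d_*\le\bar d$.

The unit delay acts invertibly on $V$. Let $\chi$ be its characteristic polynomial, which has degree $d_*$ and satisfies $\chi(0)\ne0$. For $\xi\in\mathbb Z$, let $c(\xi)\in\R^{d_*}$ be the coefficient vector of $x^\xi$ modulo $\chi$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:rec}
v(t-\xi)=\sum_{i=0}^{d_*-1}c_i(\xi)\,v(t-i),\qquad v\in V,\quad t,\xi\in\mathbb Z .
\end{equation}
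The same construction on $W$ gives vectors $c^W(\tau)\in\R^{r_*}$. In particular, any $r_*$ consecutive shifts of $u$ span $W$.

Both $X(\cdot,s)$ and $\psi$ lie in $W$. By \eqref{eq:Qw} and \eqref{eq:Q}, the kernels $\cQ^{\tw}$ and $\cQ$ belong to $V$ in each argument. Applying \eqref{eq:rec} in both arguments gives
\begin{equation}\label{eq:fact}
\cQ(t,s)=c(N-t)^TP\,c(N-s),\qquad P=[\cQ(N-i,N-i')]_{i,i'=0}^{d_*-1}.
\end{equation}
This proves the rank bound, and $z(t)=c(N-t)$ does not depend on the hyper-parameters.

\emph{Step 2: the preprocessing.}
List the values at the times $N,N-1,\ldots$ of the $\bar d$ monomials of degrees $1,\ldots,M$ in $u(t),\ldots,u(t-r+1)$, one row for each time. These monomials span $V$. By \eqref{eq:rec}, evaluation at $d_*$ consecutive times is injective on $V$, and hence bijective. So the first $d_*$ rows are independent, and the first linear dependence is $\chi$. Gaussian elimination finds it in $O(\bar dd_*^2)$ operations, and the recurrence of $W$ is found in the same way. Each successive $c(\xi)$ or $c^W(\tau)$ costs $O(d_*)$. The data in \eqref{eq:small} then cost $O(Nd_*^2)$.

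\emph{Step 3: one evaluation.}
Let $H_1$ and $H_2$ have the rows $c^W(\tau)^T$ and $c(\tau)^T$, $0\le\tau<n$. Form $\hat K_i=H_i^TK_iH_i$ and $H_1^T\zeta$. If $H_i$ has $q$ columns, this costs $O(n^2q+nq^2)$, which is $O(n^2q+q^3)$. For a semiseparable kernel it costs $O(nq(q+p))$. In the Wiener case, $\hat K_2=e_0e_0^T$ needs no computation. These are the terms that depend on $n$.

Since $\bm u_t=H_1[u(t),\ldots,u(t-r_*+1)]^T$, the values of $X$ and $\psi$ for $N-2d_*+2\le t,s\le N$ cost $O(d_*^3)$. Put $\psi_m(t)=\sum_{q>m}a_q\psi(t)^{q-m}$, computed by Horner's rule. Then
\[
\cQ^{\tw}(t,s)=\sum_{m=1}^Ma_m\big(a_m+\psi_m(t)+\psi_m(s)\big)X(t,s)^m,
\]
so $\cQ^{\tw}$ on this window costs $O(Md_*^2)$. By \eqref{eq:Q} and \eqref{eq:rec},
\[
P_{ii'}=\sum_{k,k'=0}^{d_*-1}[\hat K_2]_{kk'}\,\cQ^{\tw}(N-i-k,N-i'-k').
\]
This two-dimensional convolution costs $O(d_*^2\log(2d_*))$ by the fast Fourier transform. Finally, \eqref{eq:small} and \eqref{eq:fact} give $J$ and the $d_*$ predictions in $O(d_*^3)$ operations. As $\hat y\in V$, the recurrence extends the predictions at $O(d_*)$ per step. This proves 1).

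\emph{Step 4: sharpness.}
Assume the conditions of 2), and let $Qv=0$. Then $\sum_tv_tf(t)=0$ almost surely. By continuity, this holds on the whole support of $(g_0,\ldots,g_M)$. The support of $g_0$ contains $e_0$. For $i\ge1$, the support of $g_i$ contains $\zeta+\operatorname{span}(e_1,\ldots,e_r)$, and on this set the sequence $t\mapsto g_i^T\bm u_t$ ranges over all of $W$. So $v$ is orthogonal on $\{1,\ldots,N\}$ to $\sum_ma_mw_1\cdots w_m$ for all $w_1,\ldots,w_M\in W$.

Setting one $w_i$ to zero shows that $v$ is orthogonal to every partial sum, and therefore to every term. Since all $a_m\ne0$, it is orthogonal to the restriction of $V$. That restriction has dimension $d_*$, because $N\ge d_*$. Hence $\operatorname{rank}Q\ge d_*$, which proves 2).

For the last assertion, take $u(t)=\sum_{i=1}^rq_i^{-t}$ with distinct primes $q_i$. Then $W$ is spanned by the $r$ exponentials. Their products of degrees $1,\ldots,M$ are $\bar d$ exponentials with distinct bases, and these are linearly independent. \qed

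\end{document}
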